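# Optimality conditions in set optimization via approximations: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gadhi and Ichatouhane (2022) state a necessary and a sufficient condition for local weak l-minimality in a constrained set-valued problem. We prove the sufficient condition, which concerns a finite-dimensional decision space and compact first-order strong approximations, from a single distance estimate. The proof needs no compact base and also yields linear growth of the objective. The necessary condition is false as stated. We give a counterexample and prove a corrected version for directions tangent to the part of the constraint set where both mappings have nonempty values. It requires either a stronger order assumption on the optimal value or an approximation that is uniform over that value.

**Keywords:** set optimization, first-order approximations, local weak l-minimal solutions, optimality conditions

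## 1. Introduction

In the set approach to set-valued optimization, two decisions are compared through their whole image sets; see Kuroiwa, Tanaka and Ha (1997) and Khan, Tammer and Zălinescu (2015). First-order conditions can be expressed through approximations, that is, sets of linear operators that replace the derivative. Allali and Amahroq (1997) studied them for single-valued mappings. Khanh and Tuan (2011, 2015) used them for set-valued problems under the vector criterion. Gadhi and Ichatouhane (2022), cited below as GI, applied them under the set criterion to

$$
(P):\quad \min F(x)\quad\text{subject to}\quad G(x)\cap(-Z^+)\neq\emptyset,\quad x\in S .
$$

Here $X,Y,Z$ are real Banach spaces, $S\subseteq X$ is closed, $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$. The ordering cones $Y^+\subseteq Y$ and $Z^+\subseteq Z$ are closed and convex and have nonempty interiors. The feasible set is denoted by $\Omega$.

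GI have two main results on $(P)$, and we treat both.

*The sufficient condition* (GI, Theorem 3) assumes that $X$ is finite dimensional and that $F$ and $G$ have compact strong approximations. The only earlier proof of this statement known to us is that of GI, which uses several normalizations, repeated extraction of subsequences and five cases. We prove it in full as Theorem 2, with two hypotheses removed. The proof has no sequences, cases or multipliers. It rests on the fact that a compact set has positive distance from a closed set disjoint from it.

*The necessary condition* (GI, Theorem 2) cannot be proved as stated, because it is false (Example 1). Theorem 1 is a corrected version for asymptotically p-compact approximations. It uses directions tangent to $S\cap\operatorname{dom}F\cap\operatorname{dom}G$, and requires either $F(\overline x)-F(\overline x)\subseteq Y^+$ or a uniform approximation of $F$. Proposition 1 shows that this inclusion cannot be replaced by any weaker condition on the set $F(\overline x)$ alone.

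The underlying devices are not new. Deriving growth from compactness of the unit sphere is classical. Growth properties of the kind obtained here are studied as strict, firm or isolated minimality by Jiménez (2002), Ginchev, Guerraggio and Rocca (2005) and Khanh and Tuan (2011, 2015), and under the set criterion by Ha (2024). The normalization of unbounded operators in Lemma 1 is the technique of Khanh and Tuan, which GI also use. The papers of Khanh and Tuan are the closest antecedents of GI; we have not been able to compare their proofs with ours directly. No result of these works is used in our proofs.

Section 2 fixes the definitions. Sections 3 and 4 treat the necessary and the sufficient condition, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\overline x\in\Omega$ and $F(\overline x)\ne\emptyset$. Products carry the maximum norm, and $d$ denotes distance. For a Banach space $W$, the open unit ball is $\mathbb B_W$, and $L(X,W)$ is the space of continuous linear maps. For $A\subseteq L(X,W)$ we write $A(v)=\{Mv:M\in A\}$. The contingent cone to a set $C$ at $c\in C$ is the closed cone

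$$
T(C,c)=\{v:\ \exists\, t_n\to0^+,\ \exists\, v_n\to v,\ c+t_nv_n\in C\}.
$$

If $C$ is convex, then $C-c\subseteq T(C,c)$, because $C$ contains the segment from $c$ to each of its points.

**Definition 1.** The point $\overline x$ is a *local weak l-minimal solution* of $(P)$ if

$$
F(\overline x)\not\subseteq F(x)+\operatorname{int}Y^+
$$

for all $x\in\Omega\setminus\{\overline x\}$ sufficiently close to $\overline x$.

**Definition 2.** A set $A\subseteq L(X,W)$ is *asymptotically p-compact* if the following two properties hold.

- Every norm bounded sequence in $A$ has a subsequence converging pointwise to an element of $L(X,W)$.
- If $M_n\in A$ and $\|M_n\|\to\infty$, then a subsequence of $M_n/\|M_n\|$ converges pointwise to a nonzero element of $L(X,W)$.

We denote by $\mathbb A\subseteq L(X,W)$ the set of all pointwise limits of sequences in $A$, together with all nonzero pointwise limits of sequences $s_nM_n$ with $M_n\in A$ and $s_n\to0^+$. In particular, $A\subseteq\mathbb A$.

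**Definition 3.** Let $H:X\rightrightarrows W$ with $H(\overline x)\neq\emptyset$, let $A\subseteq L(X,W)$, and put

$$
R_\varepsilon(x)=A(x-\overline x)+\varepsilon\|x-\overline x\|\,\mathbb B_W .
$$

Consider the conditions

$$
(H(x)-H(\overline x))\cap R_\varepsilon(x)\neq\emptyset, \tag{1}
$$

$$
(H(x)-\overline w)\cap R_\varepsilon(x)\neq\emptyset\quad\text{for every }\overline w\in H(\overline x), \tag{2}
$$

$$
H(x)-H(\overline x)\subseteq R_\varepsilon(x). \tag{3}
$$

The set $A$ is a *first-order approximation* of $H$ at $\overline x$ if, for each $\varepsilon>0$, there is $\delta>0$ such that (1) holds for all $x\in\operatorname{dom}H$ with $\|x-\overline x\|<\delta$. With (2) in place of (1) it is called *uniform*, and with (3) it is called *strong*.

Clearly (3) implies (2), and (2) implies (1). Taking $x=\overline x$ shows that approximations are nonempty. Conditions (1) and (3) are those of GI. Condition (2) is a base-point approximation in the sense of Khanh and Tuan, required uniformly over $H(\overline x)$. It is close in spirit to the upper subdifferential considered by Durea and Florea (2023).

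## 3. Necessary optimality conditions

Theorem 2 of GI makes the following assertion. Let $\overline x$ be a local weak l-minimal solution of $(P)$ with

$$
F(\overline x)-F(\overline x)\subseteq Y\setminus(-\operatorname{int}Y^+),\qquad G(\overline x)-G(\overline x)\subseteq Z^+ . \tag{4}
$$

Let $A_F$ and $A_G$ be asymptotically p-compact first-order approximations of $F$ and $G$ at $\overline x$. Then every $v\in T(S,\overline x)\setminus\{0\}$ satisfies

$$
(Mv,Nv)\notin-\operatorname{int}(Y^+\times Z^+)\quad\text{for some }M\in\mathbb A_F,\ N\in\mathbb A_G. \tag{5}
$$

This fails even for Lipschitz data with nonempty compact convex values.

**Example 1.** Let $X=Z=\mathbb R$, $Y=\mathbb R^2$, $Y^+=\mathbb R^2_+$, $Z^+=\mathbb R_+$, $S=[0,1]$, $\overline x=0$, and

$$
F(x)=\operatorname{conv}\{(-x,-x),(1,-1)\},\qquad G(x)=\{-x\}.
$$

For $x\in\Omega=[0,1]$, all points of $F(x)$ have second coordinate at least $-1$. Hence the point $(1,-1)\in F(0)$ is not in $F(x)+\operatorname{int}Y^+$, and $0$ is weakly l-minimal. Condition (4) holds, since $F(0)-F(0)=\{(s,-s):|s|\le1\}$ and $G(0)=\{0\}$.

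Put $M_0x=(-x,-x)$ and $N_0x=-x$. The singletons $A_F=\{M_0\}$ and $A_G=\{N_0\}$ satisfy (1) with zero remainder, and $\mathbb A_F=A_F$, $\mathbb A_G=A_G$. For $v=1\in T(S,0)$ we get

$$
(M_0v,N_0v)=((-1,-1),-1)\in-\operatorname{int}(Y^+\times Z^+),
$$

so (5) fails. Omitting $G$ gives a counterexample to Theorem 1 of GI, the version with only the constraint $x\in S$.

The error lies in the passage from formula (7) to formula (8) of GI, which is repeated in the proof of their Theorem 2. From $w\notin p-\operatorname{int}Y^+$ one can infer $w\notin-\operatorname{int}Y^+$ when $p\in Y^+$. It is not enough to know that $p\notin-\operatorname{int}Y^+$.

For the corrected result, we treat bounded and unbounded operators together and one mapping at a time. This removes the auxiliary problem and the four cases in GI.

**Lemma 1.** *Let $A\subseteq L(X,W)$ be nonempty and asymptotically p-compact. Let $O\subseteq W$ be open and invariant under multiplication by positive scalars. If $\mathbb A(v)\subseteq O$, $v_n\to v$ and $d(w_n,A(v_n))\to0$, then $w_n\in O$ for all large $n$.*

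**Proof.** Otherwise, after passing to a subsequence, $w_n\notin O$ for all $n$. Choose $M_n\in A$ with $w_n-M_nv_n\to0$. Along a further subsequence, $M_n/\lambda_n$ is bounded and converges pointwise to some $M\in\mathbb A$, where either $\lambda_n\equiv1$ or $\lambda_n=\|M_n\|\to\infty$. Then $w_n/\lambda_n\to Mv\in O$. Hence $w_n\in O$ for large $n$, a contradiction. ∎

**Theorem 1.** *Let $\overline x$ be a local weak l-minimal solution of $(P)$ with $G(\overline x)\subseteq-Z^+$. Let $A_F$ and $A_G$ be asymptotically p-compact first-order approximations of $F$ and $G$ at $\overline x$. Assume that one of the following holds:*

*(a) $F(\overline x)-F(\overline x)\subseteq Y^+$;*

*(b) the approximation $A_F$ is uniform.*

*Then (5) holds for every $v\in T(D,\overline x)\setminus\{0\}$, where $D=S\cap\operatorname{dom}F\cap\operatorname{dom}G$.*

**Proof.** If (5) fails for such a $v$, then

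$$
\mathbb A_F(v)\subseteq-\operatorname{int}Y^+,\qquad \mathbb A_G(v)\subseteq-\operatorname{int}Z^+ .
$$

Take $x_n=\overline x+t_nv_n\in D\setminus\{\overline x\}$ with $t_n\to0^+$ and $v_n\to v$.

By (1), we can choose $z_n\in G(x_n)$ and $z_n'\in G(\overline x)$ with

$$
d\big((z_n-z_n')/t_n,\ A_G(v_n)\big)\to0 .
$$

For large $n$, Lemma 1 gives $z_n\in z_n'-\operatorname{int}Z^+\subseteq-Z^+$, so $x_n\in\Omega$. By minimality, for large $n$ there is

$$
\overline y_n\in F(\overline x)\setminus\big(F(x_n)+\operatorname{int}Y^+\big).
$$

Likewise, choose $y_n\in F(x_n)$ and $y_n'\in F(\overline x)$ with

$$
d\big((y_n-y_n')/t_n,\ A_F(v_n)\big)\to0 .
$$

Under (b), condition (2) allows us to take $y_n'=\overline y_n$. Thus $\overline y_n-y_n'\in Y^+$ under either assumption. Lemma 1 gives $y_n'-y_n\in\operatorname{int}Y^+$ for large $n$. Adding, we obtain $\overline y_n-y_n\in\operatorname{int}Y^+$, contrary to the choice of $\overline y_n$. ∎

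**Remark 1.** The assumption on $G$ follows from (4). Indeed, if $\overline z\in G(\overline x)\cap(-Z^+)$, then (4) gives $G(\overline x)\subseteq\overline z-Z^+\subseteq-Z^+$. Taking $Z=Z^+=\mathbb R$, $G\equiv\{0\}$ and $A_G=\{0\}$ in Theorem 1 gives a corrected form of Theorem 1 of GI.

**Remark 2.** The set $D$ cannot be replaced by $S$. On the real line with the usual order, let $S=[0,1]$, $F(x)=\{-x\}$, $G(0)=\{0\}$, and $G(x)=\emptyset$ for $x\ne0$. Then $\Omega=\{0\}$, and $\{x\mapsto-x\}$ approximates both mappings at $0$. Yet (5) fails for $v=1$.

Assumption (b) places no restriction on the set $F(\overline x)$. In Example 1, the set $\{sM_0:0\le s\le1\}$ is a uniform approximation, and with it (5) holds for $M=0$. Assumption (a) is restrictive, since for a pointed cone it makes $F(\overline x)$ a singleton. For general approximations, however, it is best possible in the following sense.

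**Proposition 1.** *Let $E\subseteq Y$ satisfy $E-E\not\subseteq Y^+$. There is a problem $(P)$ with $D=S$ and $F(\overline x)=E$ for which the conclusion of Theorem 1 fails, although all its hypotheses other than (a) and (b) hold.*

**Proof.** Choose $a,b\in E$ with $a-b\notin Y^+$, and choose $e\in\operatorname{int}Y^+$. Take $X,Z,Z^+,S,\overline x,G,A_G$ as in Example 1. Put $F(0)=E$ and $F(x)=\{b-xe\}$ for $x\ne0$. Since $Y^+$ is closed, $a-b+xe\notin Y^+$ for small $x$. Hence $0$ is a local weak l-minimal solution. The set $A_F=\{x\mapsto-xe\}$ satisfies (1), and (5) fails for $v=1$. ∎

## 4. Sufficient optimality conditions

The next theorem contains Theorem 3 of GI. Its proof uses nothing from Section 3.

**Theorem 2.** *Let $\overline x\in S$, $F(\overline x)\ne\emptyset$ and $\overline z\in G(\overline x)\cap(-Z^+)$. Suppose that $X$ is finite dimensional and that $A_F^S$ and $A_G^S$ are compact first-order strong approximations of $F$ and $G$ at $\overline x$. Put $K=-\big(Y^+\times T(Z^+,-\overline z)\big)$ and assume that*

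$$
\big(A_F^S(v)\times A_G^S(v)\big)\cap K=\emptyset\qquad\text{for all }v\in X\setminus\{0\}. \tag{6}
$$

*Then $\overline x$ is a local weak l-minimal solution of $(P)$. More precisely, there are $\varepsilon,\delta>0$ such that*

$$
d(y-\overline y,-Y^+)\ge\varepsilon\|x-\overline x\| \tag{7}
$$

*whenever $x\in\Omega$, $0<\|x-\overline x\|<\delta$, $y\in F(x)$ and $\overline y\in F(\overline x)$.*

**Proof.** The set

$$
C=\{(Mv,Nv):\ M\in A_F^S,\ N\in A_G^S,\ \|v\|=1\}
$$

is a continuous image of a compact set, hence compact. By (6), it is disjoint from the closed set $K$. So $d(C,K)\ge2\varepsilon$ for some $\varepsilon>0$. Choose $\delta$ such that (3) holds with this $\varepsilon$ for both $F$ and $G$.

Let $x,y,\overline y$ be as in the statement, put $t=\|x-\overline x\|$, and pick $z\in G(x)\cap(-Z^+)$. By (3), the point

$$
\Big(\frac{y-\overline y}{t},\ \frac{z-\overline z}{t}\Big)
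$$

lies within $\varepsilon$ of $C$, and therefore at distance at least $\varepsilon$ from $K$. Its second component belongs to $-T(Z^+,-\overline z)$, because $\overline z-z\in Z^++\overline z\subseteq T(Z^+,-\overline z)$. So its first component is at distance at least $\varepsilon$ from $-Y^+$, which is (7). In particular, no point of $F(\overline x)$ belongs to $F(x)+\operatorname{int}Y^+$. ∎

**Remark 3.** Condition (6) is condition (18) of GI. The domains appearing there equal $X$, since the approximations are nonempty sets of everywhere defined operators. Compactness refers to the operator norm, whose topology is that of pointwise convergence when $\dim X<\infty$.

GI make two further assumptions, and neither is needed:

- Their condition (17), which concerns $v=0$, always holds because linear maps vanish at $0$.
- They require $Y^+\times Z^+$ to have a compact base. The intersection of this cone with the closed unit ball is then compact and has nonempty interior, so $Y$ and $Z$ are finite dimensional. Theorem 2 allows arbitrary Banach spaces $Y$ and $Z$.

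One restriction is shared with GI: condition (3) at $x=\overline x$ forces $F(\overline x)$ and $G(\overline x)$ to be singletons.

## 5. Conclusion

For finite-dimensional $X$ and compact strong approximations, the sufficient condition of Gadhi and Ichatouhane follows from the positive distance between a compact set and a closed cone. The same estimate gives linear growth and makes the compact base unnecessary. Their necessary condition is false as stated. It holds for directions tangent to $S\cap\operatorname{dom}F\cap\operatorname{dom}G$ if, in addition to their hypotheses, either $F(\overline x)-F(\overline x)\subseteq Y^+$ or the approximation of $F$ is uniform.
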